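\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{assumption*}{Assumption}
\newcommand{\cR}{{\cal R}}
\newcommand{\cI}{{\cal I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\RI}{R_{\mathrm{I}}}
\newcommand{\RO}{R_{\mathrm{O}}}

\begin{document}
\title{RELEAF Revisited: A Short Proof of the Regret Bound for Relevance Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In recommendation, diagnosis and network monitoring, the outcome of an action often depends on only a few of the many features that are observed. Tekin and van der Schaar modeled this as a contextual bandit with costly reward observations, in which each action has at most $d$ unknown relevant features. Their main theorem bounds the regret of the RELEAF algorithm by $\tilde O(T^{g(d)})$, where $g(d)<1$ does not involve the total number of features. We give a short, self-contained proof of this theorem for the unmodified algorithm. It uses Hoeffding's inequality once, together with one elementary estimate on dyadic subintervals of $[0,1]$ that controls both exploration and exploitation. The same proof shows that RELEAF can be tuned to have the smaller regret $\tilde O(T^{(2d+2)/(2d+3)})$. For $d=1$ this lowers the exponent from $2(\sqrt2-1)$ to $4/5$. When observations are costly, no value of the duration parameter gives a better exponent.
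\end{abstract}

\section{Introduction}

A physician choosing among treatments may have hundreds of measurements for each patient. The success of one treatment may depend on two of them, and the success of another on two others. Which measurements matter has to be learned from outcomes, and following up on an outcome is expensive.

Tekin and van der Schaar \cite{nips,releaf} formalized this situation as a contextual bandit with a {\em relevance relation}. Contexts have $D$ coordinates and arrive in an arbitrary order. The expected reward of each action is a Lipschitz function of at most $d<D/2$ of them. Their algorithm, RELEAF, pays to see the reward in {\em exploration} steps and sees nothing in {\em exploitation} steps. Their main theorem \cite[Theorem 5]{releaf} says that, with high probability, the regret from each kind of step is $\tilde O(T^{g(d)})$, where
\begin{align}
g(d)=\frac{2+2d+\sqrt{4d^2+16d+12}}{4+2d+\sqrt{4d^2+16d+12}}. \label{eq:g}
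\end{align}

The proof in \cite{releaf} counts the two kinds of step by different methods. For exploitations it singles out a worst-case pattern of context arrivals. For explorations it passes to a hypothetical process that updates one counter at a time, bounds the depth of the partitions, splits into $(2d)!$ orderings of interval lengths, and estimates a $2d$-fold nested sum. None of these steps is needed. This paper makes three contributions.

\begin{itemize}
\item We prove the theorem from two short lemmas. One says that the reward estimates are accurate, because two intervals on the reward axis overlap. The other bounds $\sum_p s(p)^{-k}$, where $p$ runs over the intervals used for a {\em single} coordinate and $s(p)$ is the length of $p$. The case $k=\rho-1$, with $\rho$ the duration parameter of RELEAF, handles exploitations. The cases $k=0$ and $k=2$ handle explorations.
\item With no further argument, the proof improves the exponent of the exploration regret from $(2d+2)/\rho$ to $(2d+2)/(1+\rho)$. After tuning, the exponent of the total regret drops from $g(d)$ to $(2d+2)/(2d+3)$.
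\item As a supplement, we give matching lower bounds for RELEAF. They show that our proof covers every value of $\rho$ for which the theorem is true.
\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:main} recalls the algorithm and states the results, and Section \ref{sec:conc} concludes. Appendix \ref{app:main} contains the proof of the regret bounds. It does not use the other two appendices.

\section{Related Work}\label{sec:related}

\subsection{Contextual bandits with few relevant dimensions}

For Lipschitz rewards and finitely many actions, the worst-case regret has exponent $(D+1)/(D+2)$ when all coordinates matter \cite{lu,slivkins}. The bound studied here was obtained for $d=1$ in \cite{nips} and for general $d$ in \cite{releaf}. These are the only earlier proofs of it that we know. We keep two of their ideas: the control numbers are sized for a Chernoff--Hoeffding bound, and two $d$-tuples of coordinates can be compared through a $2d$-tuple that contains both. Our Lemma \ref{lem:acc} is a shorter form of that part of their argument. The main change is in the counting.

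Tur\u{g}ay, Bulucu and Tekin \cite{cmabrl} combine a similar relevance test with optimism. Their algorithm has exponent $(2d+1)/(2d+2)$ for finitely many actions, but it observes every reward, which incurs linear regret when observations are costly. Table \ref{tab:compare} compares these results. Other approaches to such problems include variable selection \cite{li}, sparse nonparametric models \cite{flynn} and reduction to online regression \cite{foster}. These concern other algorithms, and we do not claim that RELEAF is optimal among all learners.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{.35em}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
 & This paper & \cite{nips,releaf} & \cite{cmabrl}\\ \hline
Algorithm & RELEAF & RELEAF & CMAB-RL\\ \hline
Costly observations & yes & yes & no\\ \hline
Exploitation exponent & $\frac{\rho}{1+\rho}$ & $\frac{\rho}{1+\rho}$ & --\\ \hline
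Exploration exponent & $\frac{2d+2}{1+\rho}$ & $\frac{2d+2}{\rho}$ & --\\ \hline
Exponent after tuning & $\frac{2d+2}{2d+3}$ & $g(d)$ & $\frac{2d+1}{2d+2}$\\ \hline
\end{tabular}
\caption{Regret exponents for learning a relevance relation.}
\label{tab:compare}
\end{table}

\subsection{Counting in adaptive partitions}

Our Lemma \ref{lem:count} uses a familiar principle: coarse cells are few for geometric reasons, and fine cells are few because creating them consumes samples. Cutting a sum at one scale is standard in the analysis of zooming algorithms \cite{slivkins}. Sinclair {\em et al.} \cite[Section 8]{adamb}, \cite{sinclair} bound general sums over adaptive partitions by a linear program with a sample conservation constraint. Maran and Szepesv\'ari \cite[Lemma C.3]{maran} count cells directly by the same principle. What we add is that one such estimate, in dimension one, gives both regret bounds for RELEAF.

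\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Notation}

The coordinates $i\in\{1,\dots,D\}$ are called {\em types}, and a $K$-{\em tuple} is a set of $K$ types. We write $\bx_{\bv}$ for the restriction of a vector $\bx$ to a tuple $\bv$, and $s(p)$ for the length of an interval $p$. Logarithms are natural, and $\tilde O$ hides powers of $\log T$. Implied constants may depend on the fixed parameters, but not on the contexts or the reward distributions.

\subsection{Problem formulation}

There are $A<\infty$ actions. Each action $a$ has an unknown set $\cR(a)$ of at most $d$ relevant types, where $1\le d<D/2$. (In \cite{releaf}, $d$ is written $D_{\mathrm{rel}}$.) The contexts $\bx_1,\bx_2,\ldots\in[0,1]^D$ form an arbitrary sequence. At step $t$, action $a$ yields a reward in $[0,1]$ with mean $\mu_t(a)=\mu(a,\bx_t)$. Rewards at different steps are independent.

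\begin{assumption*}[Similarity]
There is a known $L>0$ such that, in the Euclidean norm,
\[
|\mu(a,\bx)-\mu(a,\bx')|\le L\|\bx_{\cR(a)}-\bx'_{\cR(a)}\|
\quad\text{for all } a,\bx,\bx'.
\]
\end{assumption*}

Enlarging $\cR(a)$ preserves this assumption, so in the analysis we take $|\cR(a)|=d$ for every $a$.

Having seen $\bx_t$, the learner picks an action $\alpha_t$. It then either {\em explores}, paying $c_O\ge0$ to see the reward, or {\em exploits}, seeing nothing. The regret of the step is $\max_a\mu_t(a)-\mu_t(\alpha_t)$, plus $c_O$ if the step explores. Summing over the explorations and over the exploitations among the first $T$ steps gives $\RO(T)$ and $\RI(T)$, respectively. The total regret is $R(T)=\RO(T)+\RI(T)$.

The only outside result in the main proof is Hoeffding's inequality \cite{hoeffding}: the average of $S$ independent $[0,1]$-valued random variables differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2S\epsilon^2}$.

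\section{Regret of Online Relevance Learning}\label{sec:main}

\subsection{The RELEAF algorithm}

We restate the algorithm of \cite[Fig.~1]{releaf} with relevance parameter $d$, duration parameter $\rho>0$ and confidence parameter $\delta\in(0,1)$.

Each type has its own partition of $[0,1]$, which starts as a single interval. Step $t$ {\em visits} the interval $p_{i,t}$ of the current partition of type $i$ that contains the $i$th coordinate of $\bx_t$. At the end of the step in which an interval $p$ receives its $\lceil s(p)^{-\rho}\rceil$th visit, it is replaced by its two halves, which start with no visits.

For a $2d$-tuple $\bw$, the {\em cell} of $\bw$ at step $t$ is $(p_{i,t})_{i\in\bw}$. Let $S_t(\bw,a)$ count the earlier steps at which $a$ was explored and $\bw$ had this same cell. Let $\bar r_t(\bw,a)$ be the average reward at those steps. The {\em control number} of type $i$ is $\lambda_t s(p_{i,t})^{-2}$, where\footnote{Our proofs also allow any larger constant in place of $D^*$. This covers the choice $D^*=D$ made for $d=1$ in \cite[Theorem 3]{releaf}.}
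\[
\lambda_t:=\frac{2\log(tAD^*/\delta)}{L^2},\qquad D^*:=\binom{D-1}{2d-1}.
\]
Action $a$ is {\em under-explored} at step $t$ if
\begin{align}
S_t(\bw,a)<\lambda_t s(p_{i,t})^{-2}\quad\text{for some $\bw$ and some $i\in\bw$.}\label{eq:under}
\end{align}

(i) If some action is under-explored, RELEAF explores one such action, chosen at random.

(ii) Otherwise it exploits. For a $d$-tuple $\bv$, let $J_t(\bv,a)$ be the smallest closed interval that contains $\bar r_t(\bw,a)$ for all $2d$-tuples $\bw\supseteq\bv$. Its length is the quantity $\mathrm{Var}_t(\bv,a)$ of \cite{releaf}. Put
\[
\epsilon_t(\bv):=L\sqrt d\,\max_{i\in\bv}s(p_{i,t}),
\]
and call $\bv$ a {\em candidate} for $a$ if $s(J_t(\bv,a))\le3\epsilon_t(\bv)$. Let $\hat c_t(a)$ be a candidate with the shortest $J_t(\bv,a)$, or a random $d$-tuple if there is no candidate. The estimate $\hat\mu_t(a)$ is the average of $\bar r_t(\bw,a)$ over $\bw\supseteq\hat c_t(a)$, with weights proportional to $S_t(\bw,a)$. RELEAF plays an action with the largest estimate.

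\subsection{Why is it enough to count in one dimension?}

Up to a logarithmic factor, a cell $(q_i)_{i\in\bw}$ needs $\max_i s(q_i)^{-2}$ samples of each action. Keeping track of the coordinate that attains this maximum is what leads to orderings and nested sums. If the maximum is replaced by a sum, the total over all cells becomes a sum of $2d$ products, and each factor involves only one type.

This also explains the better exponent. A single interval can be as short as about $T^{-1/\rho}$, and the count in \cite{releaf} pays for every dyadic interval down to that length. But only $O(T^{1/(1+\rho)})$ intervals of a type can be created in $T$ steps.

\subsection{Regret bounds for $d<D/2$}

\begin{theorem}\label{thm:main}
Run RELEAF with $\rho\ge2$ on any sequence of contexts, and write $m=2T^{1/(1+\rho)}$. With probability at least $1-\delta$, for all $T\ge1$,
\begin{align}
\RI(T)\le72\,L\sqrt d\,D\,m^{\rho}.\label{eq:RI}
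\end{align}
With probability one, for all $T\ge1$,
\begin{align}
\RO(T)\le(1+c_O)\,9^dADD^*(1+\lambda_T)\,m^{2d+2}.\label{eq:RO}
\end{align}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The main theorem of \cite{releaf} follows by substitution. Its statement there leaves $\rho>0$ unspecified, while its proof chooses $\rho$ to solve $\rho/(1+\rho)=(2d+2)/\rho$. The solution is\footnote{The last display of that proof prints $g(d)$ in place of $\rho^*$. For $d=1$ the correct value $2+2\sqrt2$ appears in \cite[Theorem 3]{releaf}.}
\[
\rho^*:=d+1+\sqrt{(d+1)(d+3)}\ \in(2d+2,\,2d+3).
\]
So the first assertion below, at $\rho=\rho^*$, is \cite[Theorem 5]{releaf}.

\begin{theorem}\label{thm:tuned}
For each $\rho\in[\rho^*-1,\rho^*]$, with probability at least $1-\delta$, both $\RI(T)$ and $\RO(T)$ are $\tilde O(T^{g(d)})$. For $\rho=2d+2$, both are $\tilde O(T^{(2d+2)/(2d+3)})$ with the same probability, and this exponent is smaller than $g(d)$.
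\end{theorem}
\begin{proof}
By (\ref{eq:g}), $g(d)=\rho^*/(1+\rho^*)=(2d+2)/\rho^*$. The exponent of $T$ in (\ref{eq:RI}) is $\rho/(1+\rho)$, which is at most $g(d)$ when $\rho\le\rho^*$. The exponent in (\ref{eq:RO}) is $(2d+2)/(1+\rho)$, which is at most $g(d)$ when $\rho\ge\rho^*-1$. At $\rho=2d+2<\rho^*$ both equal $(2d+2)/(2d+3)<g(d)$.
\end{proof}

\begin{remark}\label{rem:adaptive}
Both theorems remain true, with the same constants, if each context is chosen by an adversary who has seen all past actions and rewards. Appendix \ref{app:adaptive} gives the one change that is needed.
\end{remark}

\subsection{Sharpness of the bounds}

Some restriction on $\rho$ is unavoidable, as the next result shows.

\begin{theorem}\label{thm:lower}
Fix $A\ge2$, $c_O>0$, $\rho>0$ and the remaining parameters. There are $c>0$ and an unbounded set of horizons $T$, for each of which the following hold.

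(i) On some context sequence, RELEAF always has
\[
\RO(T)\ge c\,T^{\min\{1,\,(2d+2)/(1+\rho)\}}.
\]

(ii) If $\rho>2$, then for some rewards satisfying the Similarity Assumption and some context sequence, $\RI(T)\ge c\,T^{\rho/(1+\rho)}$ with probability $1-o(1)$ as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Thus, for $A\ge2$ and $c_O>0$, the guarantee $\tilde O(T^{g(d)})$ holds exactly when $\rho\in[\rho^*-1,\rho^*]$, and no $\rho$ gives an exponent below $(2d+2)/(2d+3)$.

\section{Conclusion}\label{sec:conc}

The regret bound for RELEAF rests on (i) the overlap of two ranges of sample means and (ii) one power sum over the intervals of a single type. Arguing from these two facts shortens the proof and gives the exact worst-case exponent of the tuned algorithm. Theorem \ref{thm:lower} shows that a smaller exponent would require a change in the algorithm itself.

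\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

\begin{lemma}\label{lem:acc}
With probability at least $1-\delta$, every exploitation step $t$ and every action $a$ satisfy
\[
|\hat\mu_t(a)-\mu_t(a)|\le6\epsilon_t(\cR(a)).
\]
\end{lemma}
\begin{proof}
Condition on the random numbers that RELEAF uses at each step. Neither the partitions nor rule (\ref{eq:under}) involve the rewards. So the exploitation steps, and the steps that enter each sample mean, are now deterministic.

Fix an exploitation step $t$ and an action $a$, and put $\epsilon=\epsilon_t(\cR(a))$. By the Similarity Assumption, the values of $\mu(a,\bx)$ with $x_i\in p_{i,t}$ for all $i\in\cR(a)$ lie in a closed interval of length $\epsilon$. Extend it by $\epsilon$ on both sides to get an interval $I\ni\mu_t(a)$ of length $3\epsilon$.

For $\bw\supseteq\cR(a)$, the expectation of $\bar r_t(\bw,a)$ lies in the middle third of $I$. Also $S_t(\bw,a)\epsilon^2\ge L^2\lambda_t$, because (\ref{eq:under}) fails. Hoeffding's inequality gives
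\begin{align}
\mathrm{P}\big(\bar r_t(\bw,a)\notin I\big)\le2e^{-2L^2\lambda_t}\le\frac{2\delta}{AD^*t^4}.\label{eq:hoeff}
\end{align}
At most $D^*$ tuples $\bw$ contain $\cR(a)$, step $1$ explores, and $\sum_{t\ge2}2t^{-4}<1$. Hence, with probability at least $1-\delta$, we have $J_t(\cR(a),a)\subseteq I$ for all these $t$ and $a$.

On this event $\cR(a)$ is a candidate, so the chosen interval $J_t(\hat c_t(a),a)$ has length at most $3\epsilon$. It contains $\hat\mu_t(a)$. It also meets $I$, at the point $\bar r_t(\bw,a)$ for any $2d$-tuple $\bw\supseteq\cR(a)\cup\hat c_t(a)$. Thus $\hat\mu_t(a)$ and $\mu_t(a)$ lie in overlapping intervals, each of length at most $3\epsilon$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\cI_i=\{p_{i,t}:t\le T\}$ and $m=2T^{1/(1+\rho)}$. For every type $i$ and every real $k\in[0,\rho]$,
\[
\sum_{p\in\cI_i}s(p)^{-k}\le3m^{k+1}.
\]
\end{lemma}
\begin{proof}
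Fewer than $2m$ dyadic intervals have length at least $1/m$, and each contributes at most $m^k$.

A shorter $p\in\cI_i$ was created after at least $(2s(p))^{-\rho}$ visits to its parent. A parent has two children and there are $T$ visits in all, so these shorter intervals satisfy
\[
\sum s(p)^{-\rho}\le2^{\rho+1}T=m^{\rho+1}.
\]
For each of them $s(p)^{-k}\le m^{k-\rho}s(p)^{-\rho}$, so together they contribute at most $m^{k+1}$.
\end{proof}

\subsection{Regret in exploitations}

RELEAF plays an action with the largest estimate. On the event of Lemma \ref{lem:acc}, the regret of an exploitation step $t$ is therefore at most $12L\sqrt d\,\sum_i s(p_{i,t})$. An interval $p$ is visited at most $2s(p)^{-\rho}$ times, so Lemma \ref{lem:count} with $k=\rho-1$ gives
\[
\sum_{t\le T}s(p_{i,t})\le2\sum_{p\in\cI_i}s(p)^{1-\rho}\le6m^\rho .
\]
Summing over the $D$ types proves (\ref{eq:RI}).

\subsection{Regret in explorations}

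Charge each exploration up to time $T$ to a triple $(a,\bw,\bq)$, where $a$ is the action played, $\bw$ is a tuple for which (\ref{eq:under}) holds, and $\bq$ is the current cell of $\bw$. That exploration increases the counter of the triple by one. So a triple is charged at most
\[
\Big\lceil\lambda_T\max_{i\in\bw}s(q_i)^{-2}\Big\rceil\le(1+\lambda_T)\sum_{i\in\bw}s(q_i)^{-2}
\]
times. The cells of $\bw$ lie in $\prod_{j\in\bw}\cI_j$. Summing over this product and using Lemma \ref{lem:count} with $k=2$ and $k=0$,
\begin{align*}
\sum_{\bq}\sum_{i\in\bw}s(q_i)^{-2}
&=\sum_{i\in\bw}\Big(\sum_{p\in\cI_i}s(p)^{-2}\Big)\prod_{j\in\bw\setminus\{i\}}|\cI_j|\\
&\le2d\cdot3m^3\,(3m)^{2d-1}=2d\,9^dm^{2d+2}.
\end{align*}
There are $A\binom{D}{2d}\le ADD^*/(2d)$ pairs $(a,\bw)$, and an exploration has regret at most $1+c_O$. This proves (\ref{eq:RO}), and with it Theorem \ref{thm:main}. \hfill$\square$

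\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $n$ be a large power of $2$ and let $T=\lceil3n^{1+\rho}\rceil$. Begin with contexts whose coordinates are all equal and lie in a current interval longer than $1/n$, until no such interval is left. This splits $n-1$ intervals of each type and takes between $n-1$ and $2n^{1+\rho}$ steps. Each partition then consists of $n$ unvisited intervals of length $1/n$, which we index from left to right by $\mathbb Z_n=\{0,\dots,n-1\}$.

For $z\in\mathbb Z_n^D$, a {\em $z$-sweep} consists of $n$ steps, indexed by $j\in\mathbb Z_n$, where step $j$ places coordinate $i$ in interval $z_i+j$. A sweep visits each interval once. We continue with at most $\lfloor n^\rho\rfloor$ sweeps, so no interval is split before its last visit in them. The sweeps end by time $T$. Any later contexts are arbitrary, since $\RO$ and $\RI$ are nondecreasing.

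{\em (i)} Take the $n^{2d-1}$ vectors $z$ that vanish outside coordinates $2,\dots,2d$. Together, their sweeps visit each cell of $\bw=\{1,\dots,2d\}$ exactly once. Cycle through these vectors for a total of $\min\{n^{2d+1},\lfloor n^\rho\rfloor\}$ sweeps. At every step of the sweeps, $S_t(\bw,a)<n^2$ for all $a$. Since $t\ge n$ and $n$ is large, $\lambda_t\ge1$, so (\ref{eq:under}) holds and the step explores. Therefore
\[
\RO(T)\ge c_O\,n\min\{n^{2d+1},\lfloor n^\rho\rfloor\},
\]
which gives (i).

{\em (ii)} Let every reward equal its mean. Give one action the mean
\[
\frac12+\frac{L}{2\pi nd}\sum_{i=1}^d\sin(2\pi nx_i)
\]
and give all other actions the mean $1/2$. These means lie in $[0,1]$ for large $n$ and satisfy the Similarity Assumption. Run the $0$-sweep $\lfloor n^\rho\rfloor$ times. At step $j$ of each sweep, a fresh fair coin sets all coordinates to $(j+1/4)/n$ or all to $(j+3/4)/n$. Every action is suboptimal by $L/(2\pi n)$ for exactly one of the two outcomes.

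The sweeps visit only $n$ cells of each tuple. By the charging argument of Appendix \ref{app:main}, they contain $O(n^3\log n)$ explorations. As $\rho>2$, they contain at least $n^{1+\rho}/2$ exploitations for large $n$.

Condition on the random numbers of RELEAF, which determine the exploration steps, and on the coins tossed at those steps. All actions are then determined, since an exploitation step uses its context only through the intervals $p_{i,t}$ and observes no reward. So each exploitation in the sweeps independently has regret $L/(2\pi n)$ with probability $1/2$. By Hoeffding's inequality, at least a quarter of them do so with probability $1-o(1)$, and then $\RI(T)\ge Ln^\rho/(16\pi)$. By averaging over the coins, some fixed context sequence gives this bound with at least the same probability. \hfill$\square$

\section{Proof of Remark \ref{rem:adaptive}}\label{app:adaptive}

Suppose that $\bx_t$ may depend on the past, and that the reward at step $t$ has conditional mean $\mu_t(\alpha_t)$ given the past, $\bx_t$ and $\alpha_t$. Apart from (\ref{eq:hoeff}) and the union bound after it, Appendix \ref{app:main} argues along a single sample path. So only that step has to be replaced.

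Fix $t$, $a$, a $2d$-tuple $\bw\supseteq\cR(a)$, and integers $u,n\ge1$ with $u+n\le t$. Select the first $n$ steps in $[u,t)$ at which $a$ is explored and $\bw$ has the same cell as at step $u$, or all such steps if there are fewer. Let $Z$ be the sum, over the selected steps, of the reward minus its conditional mean.

Whether a step is selected is known before its reward is drawn. Hoeffding's lemma \cite{hoeffding} states that $\mathrm{E}e^{\theta(Y-\mathrm{E}Y)}\le e^{\theta^2/8}$ for $Y\in[0,1]$ and real $\theta$. Applying it conditionally at each step gives $\mathrm{E}e^{\theta Z-N\theta^2/8}\le1$, where $N\le n$ is the number of selected steps. By Markov's inequality with $\theta=\pm4L\sqrt{\lambda_t/n}$,
\[
\mathrm{P}\big(|Z|>L\sqrt{n\lambda_t}\big)\le2e^{-2L^2\lambda_t}\le\frac{2\delta}{AD^*t^4}.
\]
There are fewer than $t^2/2$ pairs $(u,n)$, so the union of all these events has probability at most $\delta\sum_{t\ge2}t^{-2}<\delta$.

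Outside this union, consider an exploitation step $t$. Take $n=S_t(\bw,a)$, and let $u$ be the first step that this counter includes. Then $|Z|/n\le L\sqrt{\lambda_t/n}\le\epsilon_t(\cR(a))$, because (\ref{eq:under}) fails. The conditional means of the selected rewards lie in the middle third of the interval $I$ of Lemma \ref{lem:acc}. Hence $\bar r_t(\bw,a)\in I$, as required. \hfill$\square$

\end{document}
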